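# Slower Game Solving via Duplicated Actions: The Convergence Rate of Fixed Step-Size Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric Predictive CFR⁺ (APCFR⁺) multiplies the prediction of PCFR⁺ by $1/(1+\alpha)$, and its simple version, SAPCFR⁺, fixes $\alpha=2$. With alternating updates, $\alpha=1$ is known to give an $O(1/T)$ convergence rate in every zero-sum matrix game. We ask what the extra asymmetry of SAPCFR⁺ costs. The answer depends on the number of actions, even when the added actions are copies of existing ones. For every fixed $\alpha>1$, we prove that the alternating algorithm converges at rate (i) $O(1/\sqrt T)$ in every two-player zero-sum extensive-form game, (ii) $O(1/T)$ in every matrix game with fewer than $\big(\frac{\alpha+1}{\alpha-1}\big)^2$ actions per player, and (iii) $\Theta(1/\sqrt T)$ in a fixed game obtained by repeating rows and columns of a $6\times6$ matrix. Hence the worst-case rate of SAPCFR⁺ is exactly $\Theta(1/\sqrt T)$, although it solves every matrix game with at most eight actions per player at rate $O(1/T)$. The lower bound holds from the standard initialization and under quadratic averaging.

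## 1 Introduction

Two-player zero-sum imperfect-information extensive-form games (IIGs) are usually solved by Counterfactual Regret Minimization (CFR), which runs one regret minimizer at each information set, or infoset (Zinkevich et al. 2007). Predictive CFR⁺ (PCFR⁺) uses the latest instantaneous regret as a prediction of the next one (Farina, Kroer, and Sandholm 2021). Meng et al. (2026) improve its robustness by giving the prediction the smaller step size $1/(1+\alpha)$. Their APCFR⁺ learns $\alpha$, and their SAPCFR⁺ fixes $\alpha=2$.

The value 2 is derived from the regret bound $\sqrt{V_T/(1+\alpha)+\alpha D_T}$. Here $V_T$ is the total squared prediction error and $D_T$ is the total squared movement of the accumulated regret. In practice the players are updated alternately, and then a regret bound alone does not give a convergence rate. Nguyen et al. (2026) prove an $O(1/T)$ rate in matrix games for $\alpha=1$, and show that their method cannot cover all games for any other fixed $\alpha$. This raises the following question.

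*Does the fixed asymmetry of SAPCFR⁺ keep the fast rate, and if not, what feature of a game takes it away?*

We show that the fast rate holds when there are few actions, and that duplicating actions can destroy it. There is a $6\times6$ game that SAPCFR⁺ solves at rate $O(1/T)$, but only at rate $\Theta(1/\sqrt T)$ after some rows and columns are repeated. A slow game of this form exists for every $\alpha>1$. We also prove a matching upper bound in all IIGs.

Inaccurate prediction does not cause the slowdown. In the slow game, $V_T=O(\log T)$ while $D_T=\Theta(T)$, so the term that the asymmetry adds to the regret bound is the dominant one.

## 2 Related Work

Burch, Moravčík, and Schmid (2019) prove an $O(1/\sqrt T)$ rate for alternating CFR⁺. They isolate the gain from a player's own update, which we also use. Farina et al. (2023) and Cai et al. (2025) observe slow convergence and cycling of regret-matching variants numerically. Hait et al. (2025) prove an $\Omega(\sqrt T)$ lower bound on the alternating regret of Predictive Regret Matching⁺ against an adversary. Zhang, Anagnostides, and Sandholm (2025) and Sullins and Kash (2026) obtain $O(1/T)$ rates for a modified algorithm whose regret norm cannot decrease.

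The closest work is Nguyen et al. (2026). They show that $\alpha=1$ is the only fixed choice satisfying their sufficient condition, Alt-RVU, on all bounded utility sequences in all dimensions. They also report numerical slowdowns for selected smaller prediction multipliers. Failure of a sufficient condition does not determine the rate in self-play. To our knowledge, ours is the first proof of either a fast rate or a matching lower bound for finite $\alpha>1$. The idea of a nondecreasing corrected squared norm, used in Lemma A.1, appears in their analysis of $\alpha=1$.

Our lower bound draws on the Hamiltonian view of learning in zero-sum games (Bailey and Piliouras 2019), periodic orbits near elliptic slow manifolds (Gelfreich and Lerman 2003), classical averaging, and the retract argument of Ważewski (1947). We prove the versions that we need.

## 3 Preliminaries

**Games.** We consider finite two-player zero-sum IIGs with perfect recall and payoffs in $[-1,1]$. The maximizer's expected payoff is $u(x,y)$. The exploitability of $(x,y)$ is $\frac12[\max_{x'}u(x',y)-\min_{y'}u(x,y')]$. In a matrix game, each player has one infoset and $u(x,y)=x^\top Ay$. Unmarked norms are Euclidean.

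**Counterfactual regrets.** Let $r_I$ be the maximizer's instantaneous counterfactual regret at infoset $I$ under $(x,y)$. The standard CFR decomposition states that, for every $x'$,
$$u(x',y)-u(x,y)=\sum_I\pi^{x'}(I)\langle x'(I),r_I\rangle,\tag{1}$$
where $\pi^{x'}(I)\in[0,1]$ is the player's own reach probability. The analogous identity holds for the minimizer.

**APCFR⁺ with fixed asymmetry.** Throughout, fix $\alpha>1$ and put
$$\lambda=\frac1{1+\alpha},\qquad \kappa=1-2\lambda=\frac{\alpha-1}{\alpha+1}.$$
Each infoset starts from $R^1=r^0=0$ and uses
$$\hat R^t=[R^t+\lambda r^{t-1}]^+,\qquad \sigma^t=\hat R^t/\|\hat R^t\|_1,\qquad R^{t+1}=[R^t+r^t]^+,$$
with $\sigma^t$ uniform if $\hat R^t=0$. Thus $\langle\hat R^t,r^t\rangle=0$, and rescaling the payoffs leaves the strategies unchanged. SAPCFR⁺ has $\lambda=\kappa=1/3$. We write
$$d^t=R^{t+1}-R^t,\quad D_T=\sum_{t\le T}\|d^t\|^2,\quad V_T=\sum_{t\le T}\|r^t-r^{t-1}\|^2,\quad s^t=\langle\sigma^{t+1},r^t\rangle,$$
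and call $s^t$ the *gain* of the update. In a matrix game, the minimizer's vectors are denoted by $Q^t$ and $q^t$.

**Alternation and averaging.** In iteration $t$, the maximizer computes its regrets at $(x^t,y^t)$, and then the minimizer computes its regrets at $(x^{t+1},y^t)$. The output is the sequence-form average of $(x^t,y^t)_{t\le T}$ with weights $t^p$, where $0\le p\le2$. This covers uniform, linear, and quadratic averaging. Its exploitability is $\epsilon_T$. Hidden constants may depend on $\alpha$ and the game.

## 4 Methodology

We first bound the convergence rate from above, in all IIGs and then in small matrix games. We then show that duplicated actions make the general bound tight.

### 4.1 Upper Bounds for Fixed Asymmetry

**Theorem 4.1.** [Proof is in Appendix A]. *In every IIG,*
$$\epsilon_T\le\frac3T\Big(1+\frac1\kappa\sum_I\|R_I^{T+1}\|\Big)=O(1/\sqrt T).$$

**Theorem 4.2.** [Proof is in Appendix B]. *In every matrix game in which each player has fewer than $1/\kappa^2$ actions, the accumulated regrets are bounded and $\epsilon_T=O(1/T)$.*

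**Why the number of actions matters.** Informally, suppose that $r^t$ varies slowly. One update raises $2\|R\|$ by about $\kappa\|r\|^2/\|R\|$, and its gain is about $\|r\|^2/\|R\|_1$. In a zero-sum game, the total gain of both players is at most $2\|R\|+2\|Q\|+2$. With $n<1/\kappa^2$ actions, we have $\|R\|_1\le\sqrt n\|R\|<\|R\|/\kappa$. The gain then grows faster than its upper bound, so the growth must stop.

### 4.2 A Lower Bound via Duplicated Actions

**Theorem 4.3.** [Proof is in Appendix C]. *For every $\alpha>1$, there is a matrix game, independent of $T$ and with at most six distinct rows and six distinct columns, in which:*

1. *each player's regret is $\Theta(\sqrt T)$;*
2. *$\epsilon_T=\Theta(1/\sqrt T)$ for every $p\in[0,2]$;*
3. *the exploitability of $(x^t,y^t)$ is bounded away from zero for all large $t$.*

Since $6<9$, the three theorems give the following.

**Corollary 4.4.** *The worst-case convergence rate of alternating SAPCFR⁺ is $\Theta(1/\sqrt T)$, both in IIGs and in matrix games. It is attained in a game that SAPCFR⁺ solves at rate $O(1/T)$ once duplicate actions are deleted.*

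Together with Nguyen et al. (2026), Theorem 4.3 also shows that $\alpha=1$ is the only fixed $\alpha\ge1$ with rate $O(1/T)$ in all matrix games.

**Why duplicated actions are effective.** Many copies of one action can carry most of $\|R\|_1$ while contributing little to $\|R\|$. A large 1-norm alone is not enough, because the gain is in fact bounded by the regret against an equilibrium. We need the 1-norm to vary, so that the time average of $1/\|R\|_1$ is about $1/\kappa$ times its average weighted by $\|r\|^2$.

For large regrets, the algorithm approximates a Hamiltonian flow. We construct a periodic orbit of this flow on which the two players pass 1-norm back and forth, and tune it so that the regrets and the total gain grow in proportion. We then prove that an exact run of the algorithm follows the expanding orbit forever.

**The two terms of the regret bound.** Meng et al. (2026) find $V_T\ge3D_T$ on their benchmarks, which supports the choice $\alpha=2$. The game of Theorem 4.3 reverses this relation. Eq. (4) below gives $V_T=O(\log T)$, and Lemma B.1 then gives $D_T=\Theta(T)$.

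## 5 Conclusions

Every fixed asymmetry $\alpha>1$ has worst-case rate $\Theta(1/\sqrt T)$ under alternating updates. In matrix games, the rate improves to $O(1/T)$ below a size that grows as $\alpha$ approaches 1. For SAPCFR⁺, two representations of the same game can therefore have different convergence exponents. The smallest number of actions that slows SAPCFR⁺ in a matrix game is finite and at least nine. Its exact value remains open.

## A Proof of Theorem 4.1

While $D_t=0$, the strategy is uniform and $r^t=0$. We omit these iterations from sums that divide by $D_t$, and we set $d^0=0$.

**Lemma A.1.** *At every infoset,*
$$\kappa D_T\le\|R^{T+1}\|^2\le2\sum_{t\le T}\|r^t\|^2,\qquad \|\hat R^{T+1}\|^2\ge\frac{\kappa D_T}2,\qquad \sum_{t\le T}[-s^t]^+\le\frac{\|R^{T+1}\|}\kappa.$$

*Proof.* We have $d^t\ge r^t$. Where they differ, both $R^{t+1}$ and $\hat R^{t+1}$ vanish. Hence
$$\langle\hat R^t,d^t\rangle\ge0,\qquad\langle\hat R^{t+1},r^t\rangle=\langle\hat R^{t+1},d^t\rangle.\tag{2}$$
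Each coordinate of $e^t=\hat R^t-R^t$ lies between $0$ and the corresponding coordinate of $\lambda d^{t-1}$. Let $\Phi_t=\|R^t\|^2-\lambda\|d^{t-1}\|^2$. By (2),
$$\Phi_{t+1}-\Phi_t\ge(1-\lambda)\|d^t\|^2-2\langle e^t,d^t\rangle+\lambda\|d^{t-1}\|^2\ge\kappa\|d^t\|^2.$$
Young's inequality gives $\|\hat R^t\|^2\ge(1-\lambda)\|R^t\|^2-(\lambda^{-1}-1)\|e^t\|^2\ge(1-\lambda)\Phi_t$. This proves both lower bounds. The upper bound on the norm follows by summing
$$\|R^{t+1}\|^2\le\|R^t+r^t\|^2\le\|R^t\|^2+\|r^t\|^2+\|r^{t-1}\|\|r^t\|.$$
Finally, (2) gives
$$\langle\hat R^{t+1},r^t\rangle\ge\langle d^t+e^{t+1}-e^t,d^t\rangle\ge-\|e^t\|^2/4\ge-\|d^{t-1}\|^2/16.$$
Divide by $\|\hat R^{t+1}\|_1\ge\sqrt{\kappa D_t/2}$ and use $\sum_{t\le T}\|d^t\|^2/\sqrt{D_t}\le2\sqrt{D_T}$. This yields $\sum_{t\le T}[-s^t]^+\le\sqrt{D_T/\kappa}\le\|R^{T+1}\|/\kappa$. ∎

For any $x'$ and $y'$,
$$\begin{aligned}u(x',y^t)-u(x^{t+1},y')={}&[u(x',y^t)-u(x^t,y^t)]+[u(x^{t+1},y^t)-u(x^{t+1},y')]\\&-[u(x^{t+1},y^t)-u(x^t,y^t)].\end{aligned}\tag{3}$$
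Multiply by $t^p$, sum over $t$, and apply (1) to each bracket. Since $\sum_t t^pr_I^t\le T^pR_I^{T+1}$, the first two brackets contribute at most $T^p\sum_I\|R_I^{T+1}\|$. By Lemma A.1, the last term contributes at most $1/\kappa$ times that amount. Replacing $x^{t+1}$ by $x^t$ on the left costs at most $2T^p$. Dividing by $2\sum_t t^p\ge2T^{p+1}/3$ proves the inequality, and Lemma A.1 gives $\|R_I^{T+1}\|=O(\sqrt T)$. ∎

## B Proof of Theorem 4.2

**Lemma B.1.** *There are $E_t\ge0$ such that*
$$\|R^{t+1}\|^2-\|R^t\|^2\le\kappa\|d^t\|^2+E_t,\qquad\langle\hat R^{t+1},r^t\rangle\ge\|d^t\|^2-E_t.$$
*For every $\delta>0$, there is $C_\delta$ with $\sum_{t\le T}E_t\le\delta D_T+C_\delta V_T$ for all $T$.*

*Proof.* Let $\Delta^t=r^t-r^{t-1}$. The two left-hand sides are the sums over actions $a$ of
$$F_a=(R_a^{t+1})^2-(R_a^t)^2-2\hat R_a^tr_a^t,\qquad G_a=(\hat R_a^{t+1}-\hat R_a^t)r_a^t.$$
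There are three cases.

- If $R_a^t+2r_a^t\ge0$, then $d_a^t=r_a^t$ and $|\hat R_a^t-R_a^t-\lambda r_a^t|\le\lambda|\Delta_a^t|$. So $F_a\le\kappa(d_a^t)^2+|d_a^t\Delta_a^t|$ and $G_a\ge(d_a^t)^2-|d_a^t\Delta_a^t|$.
- If $R_a^t=0>r_a^t$, then $r_a^{t-1}\le0$, and $F_a=G_a=d_a^t=0$.
- If $0<R_a^t<-2r_a^t$, call $(t,a)$ a *landing*. Then $F_a\le5(r_a^t)^2+(\Delta_a^t)^2$ and $G_a\ge(d_a^t)^2-3(r_a^t)^2$.

We may therefore take $E_t=\|d^t\|\|\Delta^t\|+\|\Delta^t\|^2+5\sum_{a:(t,a)\text{ landing}}(r_a^t)^2$.

Fix an integer $L\ge1$ and a landing $(t,a)$, and put $\nu=-r_a^t$. Call the landing *steady* if $|r_a^i-r_a^t|\le\nu/2$ for all $i\in[t-L,t]$, where $r^i=0$ for $i\le0$. If it is not steady, then $\nu^2\le4L\sum_{i=t-L+1}^t(\Delta_a^i)^2$.

If it is steady, coordinate $a$ decreases without truncation during $[t-L,t-1]$, so $\nu^2\le\frac4L\sum_{i=t-L}^{t-1}(d_a^i)^2$. Any earlier landing $(t',a)$ in this window has $(t-t')\nu/2<R_a^{t'}<3\nu$, so $t-t'\le5$. Each $(d_a^i)^2$ is thus used at most six times.

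The values $\nu^2$ over all landings up to time $T$ therefore sum to at most $24D_T/L+4L^2V_T$. Choose $L$ large and apply Young's inequality to $\|d^t\|\|\Delta^t\|$. ∎

Let $D_T^x$ and $D_T^y$ belong to the two players. By Lemma A.1, $\|\sigma^{t+1}-\sigma^t\|=O\big((\|d^t\|+\|d^{t-1}\|)/\sqrt{D_t}\big)$. Instantaneous regrets are Lipschitz in the strategies. Hence, in every matrix game, both players have
$$V_T=O\big(\log(2+D_T^x+D_T^y)\big).\tag{4}$$

Now consider a player with $n<1/\kappa^2$ actions. By Lemma B.1 and the boundedness of $d^t$, there is $Z=O(\sqrt{1+V_T})$ such that, for $t\le T$,
$$\|R^{T+1}\|\le\sqrt{(\kappa+\delta)D_T}+Z,\qquad\|\hat R^{t+1}\|_1\le\sqrt{n(\kappa+\delta)}\,(\sqrt{D_{t-1}}+Z).$$
Comparison with an integral gives
$$\sum_{t\le T}\frac{\|d^t\|^2}{\sqrt{D_{t-1}}+Z}\ge\int_0^{D_T}\frac{dw}{\sqrt w+Z}\ge(2-\delta)\sqrt{D_T}-O(Z).$$
Summation by parts gives $\sum_{t\le T}E_t/\sqrt{D_t}\le2\delta\sqrt{D_T}+O(V_T)$. Since $s^t\ge(\|d^t\|^2-E_t)/\|\hat R^{t+1}\|_1$, we obtain
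$$\sum_{t\le T}s^t-2\|R^{T+1}\|\ge\Big(\frac{2-\delta}{\sqrt{n(\kappa+\delta)}}-2\delta\sqrt{2/\kappa}-2\sqrt{\kappa+\delta}\Big)\sqrt{D_T}-O(1+V_T).\tag{5}$$
The coefficient is positive for small $\delta$, because $\kappa\sqrt n<1$.

Take $(x',y')$ in (3) to be an equilibrium. The maximizer's total gain is then at most $\|R^{T+1}\|+\|Q^{T+1}\|$. The players' total gains differ by $|u(x^{T+1},y^{T+1})-u(x^1,y^1)|\le2$. So the left-hand sides of (5) for the two players sum to at most 2. By (4),
$$\sqrt{D_T^x}+\sqrt{D_T^y}=O\big(\log(2+D_T^x+D_T^y)\big).$$
Thus $D_T$, $V_T$, and the accumulated regrets are bounded. Theorem 4.1 completes the proof. ∎

## C Proof of Theorem 4.3

### C.1 The Core Game and Its Flow

Each player has $n=3+k$ actions. Let $e_1,e_2$ be orthonormal vectors with coordinate sum zero, supported on the first three actions, and let
$$e_0=\mathbf 1/\sqrt n,\qquad e_3=(k,k,k,-3,\dots,-3)/\sqrt{3kn}.$$
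These four vectors form an orthonormal basis of the space $\mathbb V$ of vectors whose last $k$ entries agree. The *core game* is
$$A=\sqrt n\,\big[Ke_1e_1^\top+K^{-1}e_2e_2^\top+\mu(e_3-b_xe_0)(e_3-b_ye_0)^\top\big].$$
Its last $k$ rows are equal, as are its last $k$ columns.

Write $R=ze_0+\sum_i\xi_ie_i$ and $Q=\zeta e_0+\sum_i\eta_ie_i$. Put $\xi=(\xi_1,\xi_2)$, $\eta=(\eta_1,\eta_2)$, and $B=\operatorname{diag}(K,K^{-1})$. Consider the flow on $\{z,\zeta>0\}$ in which $(\dot R,\dot Q)$ are the instantaneous regrets at $x=R/(\sqrt n z)$ and $y=Q/(\sqrt n\zeta)$. It preserves $N_x=\|R\|$ and $N_y=\|Q\|$, which determine $z$ and $\zeta$, and it satisfies
$$\dot\xi=\frac{B\eta}\zeta,\quad\dot\eta=-\frac{B\xi}z,\quad\dot\xi_3=\mu\Big(\frac{\eta_3}\zeta-b_y\Big),\quad\dot\eta_3=-\mu\Big(\frac{\xi_3}z-b_x\Big).\tag{6}$$
These equations do not involve $k$, and positive multiples of orbits are orbits. The flow also preserves
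$$H=z+\zeta+b_x\xi_3+b_y\eta_3.$$
For fixed $N_x,N_y$ and $\mu\ne0$, it is a Hamiltonian system with Hamiltonian $H$ and a constant symplectic form.

A periodic orbit has a four-dimensional return map within its level set of $(N_x,N_y,H)$. Call the orbit *elliptic* if the four multipliers of this map are distinct, non-real, and of modulus 1. With integrals over one period, define
$$P_x=\oint\|\dot R\|^2dt,\qquad P_y=\oint\|\dot Q\|^2dt,\qquad S=\oint\frac{\|\dot R\|^2}z\,dt,$$
$$\Gamma_x=\frac{\kappa P_x}{2N_x^2},\qquad\Gamma_y=\frac{\kappa P_y}{2N_y^2},\qquad\Gamma_H=\frac SH.$$
Call the orbit *balanced* if $\Gamma_x=\Gamma_y=\Gamma_H$.

### C.2 A Balanced Elliptic Orbit

**Lemma C.1.** *There are $K,\mu,b_x,b_y>0$ for which (6) has a balanced elliptic periodic orbit with $\|\xi\|,\|\eta\|<1.1$ and $\xi_3,\eta_3\in(3.8,4.2)$ throughout.*

*Proof.* All estimates are uniform in $K\in[1,4/\kappa]$.

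**Step 1: an orbit for $\mu=0$.** In this case, $\ell_x^2=z^2+\|\xi\|^2$, $\ell_y^2=\zeta^2+\|\eta\|^2$, and $\delta=z+\zeta$ are constant. We take $(\ell_x,\ell_y)$ near $(1,1)$ and $\delta$ small, and use the coordinates
$$\theta=\arg\xi,\qquad w=z/\delta,\qquad v=\xi^\top B\eta/\delta.$$
Let $J$ be rotation by $\pi/2$. On the branch $\langle\eta,JB\xi\rangle>0$, the vectors $\xi$ and $\eta$ are smooth functions of $(\theta,w,v,\delta,\ell_x,\ell_y)$ up to $\delta=0$.

Let $\rho(\theta)=K^2\cos^2\theta+K^{-2}\sin^2\theta$. Since $BJB=J$, at $\delta=0$ we have
$$\|B\xi\|^2=\ell_x^2\rho,\qquad B\eta=\ell_yJ\xi/\|B\xi\|,\qquad\|B\eta\|^2=\ell_y^2/\rho.$$
In the time $\tau$ given by $dt=z\zeta\,d\tau$, Eq. (6) becomes
$$w'=-v,\qquad v'=w\|B\eta\|^2-(1-w)\|B\xi\|^2,\qquad\theta'=\delta g,$$
where $g$ is smooth and equals $w\ell_y/(\ell_x\sqrt\rho)$ at $\delta=0$. Thus $Y=(w,v)$ solves a smooth equation $\delta\,dY/d\theta=\mathcal G(\theta,Y,\delta)$. At $\delta=0$, the right-hand side vanishes at
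$$Y_0(\theta)=\Big(\frac{\ell_x^2\rho^2}{\ell_x^2\rho^2+\ell_y^2},\,0\Big),$$
and its $Y$-derivative there has eigenvalues $\pm i\omega(\theta)$ with $\omega>0$.

This derivative is invertible. Matching powers of $\delta$ therefore gives a periodic $\tilde Y=Y_0+\delta Y_1+\dots+\delta^4Y_4$ whose residual is $\delta^5$ times a smooth function. The error $E=Y-\tilde Y$ satisfies
$$dE/d\theta=\mathcal LE+O(\|E\|^2/\delta+\delta^4),\qquad\mathcal L=\delta^{-1}\partial_Y\mathcal G(\theta,\tilde Y,\delta).\tag{7}$$

Rescale the second coordinate of $E$ by a periodic factor and identify $\mathbb R^2$ with $\mathbb C$. The linear part becomes $(i\omega/\delta+\beta)E+\beta_1\bar E+O(\delta|E|)$, with smooth periodic $\beta$ and $\beta_1$. Passing to $E+\delta\beta_1\bar E/(2i\omega)$ removes the $\bar E$ term up to $O(\delta|E|)$. Hence the transition matrices on $[0,2\pi]$ are bounded, and the monodromy is $\exp\oint(i\omega/\delta+\beta)\,d\theta+O(\delta)$.

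Set $\ell_x=\ell_y=1$. For a large integer $j$, define $\delta=\delta_j(K)$ by
$$\delta^{-1}\oint\omega\,d\theta+\operatorname{Im}\oint\beta\,d\theta=2\pi j+\pi/2.$$
This is continuous in $K$ and tends to zero uniformly as $j\to\infty$. The monodromy is now $i\exp(\operatorname{Re}\oint\beta)+O(\delta)$, so $d/d\theta-\mathcal L$ has a uniformly bounded inverse on periodic functions in the supremum norm.

The contraction principle on $\|E\|_\infty\le\delta^3$ gives a periodic solution of (7) with $E=O(\delta^4)$, continuous in $K$. Its monodromy has the same expansion, so its two multipliers are non-real. It therefore continues smoothly to nearby $(\ell_x,\ell_y,\delta)$.

Differentiate (7) in any of these three parameters. The derivative of $E$ solves a linear equation with operator $\mathcal L+O(\delta^3)$ and forcing $O(\|E\|/\delta^2+\delta^3)$. Hence this derivative is $O(\delta^2)$.

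Let $\mathcal T$ be the period in time $t$. Then
$$a_x:=\oint\frac{dt}z=\oint\frac{1-w}g\,d\theta,\qquad a_y:=\oint\frac{dt}\zeta=\oint\frac wg\,d\theta,\qquad\frac{\mathcal T}\delta=\oint\frac{w(1-w)}g\,d\theta$$
have bounded first derivatives in $(\ell_x,\ell_y,\delta)$.

Write $I_\nu=\oint\rho^\nu d\theta$. The angle $\phi$ of $B(\cos\theta,\sin\theta)$ satisfies $d\phi=d\theta/\rho(\theta)$ and $\rho(\phi+\pi/2)=1/\rho(\theta)$. Hence $I_\nu=I_{-1-\nu}$. As $j\to\infty$,
$$a_x\to(\ell_y/\ell_x)I_{1/2},\qquad a_y\to(\ell_x/\ell_y)I_{1/2},\tag{8}$$
in value and in first $\ell$-derivatives at $\ell_x=\ell_y=1$. At that point, using $\|\dot R\|^2=\delta^2(w^2\|B\eta\|^2+v^2)/(z\zeta)^2$ and its analogue for $Q$, we also get
$$\frac{\mathcal T}\delta\to\mathcal T_0:=\oint\frac{\sqrt\rho\,d\theta}{1+\rho^2},\qquad\delta P_x,\ \delta P_y\to I_{-1/2}+I_{3/2},\qquad\delta^2S\to2(I_{-1/2}+I_{3/2}).\tag{9}$$

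**Step 2: continuation to $\mu>0$.** Let $M\in[3.9,4.1]$. Place the orbit of Step 1 at $o:=(\xi_3,\eta_3)=(4,M)$, and set $b=(b_x,b_y)=(4a_x,Ma_y)/\mathcal T$. Then $\|b\|=\Theta(1/\delta)$, and
$$N_x^2=17,\qquad N_y^2=1+M^2,\qquad H=\delta+4b_x+Mb_y.$$
Keep $b$ and these three values fixed. The section $\theta=0$ has coordinates $(Y,o)$, with
$$\ell_x^2=N_x^2-\xi_3^2,\qquad \ell_y^2=N_y^2-\eta_3^2,\qquad \delta=H-\langle b,o\rangle.$$

The return map changes $o$ by $\mu$ times a smooth function. At $\mu=0$, with $Y$ at its fixed point from Step 1, Eq. (6) shows that this function is $-J\mathcal M(o)$, where
$$\mathcal M(o)=h(o)-\mathcal T(o)\,b,\qquad h=(\xi_3a_x,\eta_3a_y).$$
By the choice of $b$, we have $\mathcal M(4,M)=0$.

Use the orthonormal basis $\hat b=b/\|b\|$, $\hat d=(b_y,-b_x)/\|b\|$. We have $\partial_{\hat b}\delta=-\|b\|$ and $\partial_{\hat d}\delta=0$. The derivative bounds of Step 1 give
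$$D\mathcal M(4,M)=\begin{pmatrix}\|b\|^2\mathcal T/\delta+O(1/\delta)&O(1)\\O(1/\delta)&\frac{h_1h_2}{\|h\|}\,\partial_{\hat d}\log\frac{h_1}{h_2}\end{pmatrix}.$$
By (8), the ratio $h_1/h_2$ converges, together with its $\hat d$-derivative, to
$$\frac{\xi_3}{N_x^2-\xi_3^2}\cdot\frac{N_y^2-\eta_3^2}{\eta_3}.$$
This function has a positive $\xi_3$-derivative and a negative $\eta_3$-derivative. So the lower right entry is bounded below by a positive constant. The upper left entry is of order $\delta^{-2}$. Hence $\det D\mathcal M>0$ for large $j$.

Fix such a $j$. For small $\mu>0$, the implicit function theorem gives a periodic orbit that depends continuously on $(K,M)$. Two of its multipliers are near the non-real pair of Step 1. The other two are $1+\mu\nu_\pm+o(\mu)$, where $\nu_\pm$ are the eigenvalues of $-JD\mathcal M$ and $\nu_+\nu_->0$.

The return map is symplectic, so each of the two pairs has product 1. Thus $\nu_++\nu_-=0$, and $\nu_\pm$ are nonzero and purely imaginary. The orbit is therefore elliptic. The bounds on its coordinates hold for small $\mu$.

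**Step 3: balance.** Take $j$ large and then $\mu$ small. By (8) and (9), the ratios $\Gamma_x/\Gamma_y$ and $\Gamma_x/\Gamma_H$ are uniformly as close as we wish to
$$\frac{1+M^2}{17}\qquad\text{and}\qquad\kappa\cdot\frac{16+M^2}{34}\cdot\frac{I_{1/2}}{2\mathcal T_0}.$$
The first is below 1 at $M=3.9$ and above 1 at $M=4.1$.

In the second, the middle factor lies in $(0.9,0.97)$. The last factor equals 1 at $K=1$. It is always at least $K/\pi$, because $I_{1/2}\ge4K$ and $\mathcal T_0\le2\pi$. So the second expression is below 1 at $K=1$ and above 1 at $K=4/\kappa$. The Poincaré–Miranda theorem gives a pair $(K,M)$ at which both exact ratios equal 1. ∎

We now choose $k\ge3$. The first three entries of $R$ are at least $\xi_3/\sqrt6-\|\xi\|>0$, and the others equal $(z-\sqrt{3/k}\,\xi_3)/\sqrt n$. The same holds for $Q$. Fix $k>3\max(b_x,b_y)^2$ so large that all entries are positive on the orbit. Then
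$$x^*=(e_0+b_xe_3)/\sqrt n,\qquad y^*=(e_0+b_ye_3)/\sqrt n$$
are fully mixed strategies with $A^\top x^*=Ay^*=0$.

### C.3 A Run That Follows the Orbit

The state of the algorithm consists of $X=(R,Q)\in\mathbb V^2$ and the pair $m\in\mathbb V^2$ of previous instantaneous regrets.

**Lemma C.2.** *Let $m_{\rm in}$ be a bounded continuous $\mathbb V^2$-valued function of positive $X$. There are $X^1$ with arbitrarily large smallest entry such that the run from $(X^1,m_{\rm in}(X^1))$ never truncates, and $X^t/(c_*\sqrt t)$ approaches the orbit of Lemma C.1 for some $c_*>0$.*

*Proof.* **Step 1: coordinates.** Let $\varepsilon=1/N_x$ and $c=(\log(N_y/N_x),\log(H/N_x))$, and let $c_0$ be the value of $c$ on the orbit. On $\{N_x=1\}$, the rescaled orbit continues to a smooth family of elliptic orbits for $c$ near $c_0$. Floquet theory gives further coordinates $\varphi\in\mathbb R/2\pi\mathbb Z$ and $f\in\mathbb C^2$ in which the flow is
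$$\dot c=0,\qquad\dot\varphi=\Omega(c)+O(\|f\|),\qquad\dot f=i\Lambda(c)f+O(\|f\|^2),$$
with $\Omega>0$ and $\Lambda$ real and diagonal. Extend $\varphi$ and $f$ to be invariant under scaling of $X$.

For small $\varepsilon$, bounded $m$, and $(c,f)$ near $(c_0,0)$, no truncation occurs. Prediction and alternation change the instantaneous regrets by $O(\varepsilon)$ relative to the flow, which preserves $N_x$, $N_y$, and $H$. One iteration therefore has the form
$$\varepsilon^+=\varepsilon-\varepsilon^3a,\quad c^+=c+\varepsilon^2F,\quad\varphi^+=\varphi+\varepsilon\Theta,\quad f^+=f+\varepsilon\Xi,\quad m^+=\Psi.$$
Here $a,F,\Theta,\Xi,\Psi$ are smooth in $(\varepsilon,c,\varphi,f,m)$ up to $\varepsilon=0$. At $\varepsilon=0$, the last three equal $\dot\varphi$, $\dot f$, and $\dot X$, and do not depend on $m$.

**Step 2: an almost invariant manifold.** Seek an invariant graph as formal series $f=\sum_{j\ge1}\varepsilon^jf_j(c,\varphi)$ and $m=\sum_{j\ge0}\varepsilon^jm_j(c,\varphi)$. At order $\varepsilon^{j+1}$, the equation for $f$ reads
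$$\Omega\,\partial_\varphi f_j-i\Lambda f_j=\text{a function of the coefficients of index less than }j.$$
It has a unique periodic solution, because no multiplier equals 1. The equation for $m$ at order $\varepsilon^j$ then gives $m_j$ explicitly, starting from $m_0=\dot X$.

By Borel's lemma, there are smooth functions with these Taylor series. Let $\tilde f$ and $\tilde m$ be the deviations of $f$ and $m$ from them. For $\|\tilde f\|\le\varepsilon$ and bounded $\tilde m$, the mean value theorem gives
$$\begin{aligned}\|\tilde f^+-(1+i\varepsilon\Lambda)\tilde f\|&\le C\varepsilon^2(\|\tilde f\|+\|\tilde m\|)+O(\varepsilon^\infty),\\\|\tilde m^+\|&\le C\|\tilde f\|+C\varepsilon\|\tilde m\|+O(\varepsilon^\infty),\end{aligned}\tag{10}$$
where $O(\varepsilon^\infty)$ is smaller than every power of $\varepsilon$.

**Step 3: averaging.** Let $\bar a(c)$ and $\bar F(c)$ be the $\varphi$-averages of $a$ and $F$ on the graph at $\varepsilon=0$. Choose periodic $\chi_a,\chi_F$ with $\Omega\,\partial_\varphi\chi_a=a-\bar a$ and $\Omega\,\partial_\varphi\chi_F=F-\bar F$ there. Put $\bar\varepsilon=\varepsilon+\varepsilon^2\chi_a$ and $\bar c=c-\varepsilon\chi_F$. Then
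$$\bar\varepsilon^+=\bar\varepsilon-\bar\varepsilon^3\big(\bar a(\bar c)+O(\varepsilon+\|\tilde m\|)\big),\qquad\bar c^+=\bar c+\bar\varepsilon^2\big(\bar F(\bar c)+O(\varepsilon+\|\tilde m\|)\big).\tag{11}$$

To compute the averages, note that $H=\sqrt n(\langle x^*,R\rangle+\langle y^*,Q\rangle)$. Without truncation, $\langle\hat R^t,r^t\rangle=0$ gives the exact identities
$$\|R^{t+1}\|^2-\|R^t\|^2=\|r^t\|^2-2\lambda\langle r^{t-1},r^t\rangle,$$
$$H^{t+1}-H^t=\sqrt n\,(x^{t+1}-x^t)^\top Ay^t=\frac{(1+\lambda)\|r^t\|^2-\lambda\langle r^{t-1},r^t\rangle}{\langle e_0,\hat R^{t+1}\rangle}.$$
The first also holds for $Q$. To leading order on the graph, the increments of $\log N_x$, $\log N_y$, and $\log H$ are therefore
$$\frac{\kappa\|\dot R\|^2}{2N_x^2},\qquad\frac{\kappa\|\dot Q\|^2}{2N_y^2},\qquad\frac{\|\dot R\|^2}{zH}.$$
Hence $a_0:=\bar a(c_0)>0$, and balance says exactly that $\bar F(c_0)=0$.

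**Step 4: a shrinking tube.** Choose $\gamma\in(0,1)$ so that $\mathcal K=D\bar F(c_0)+\gamma a_0\,\mathrm{Id}$ has no eigenvalue on the imaginary axis. Split $\mathbb R^2$ into its stable and unstable subspaces. Give them inner products in which $\mathcal K$ is respectively negative and positive definite.

For a large integer $L$, define
$$\varrho_t=\bar\varepsilon_t^L+2^{-t}\bar\varepsilon_t,\qquad h_t=\tilde f_t/\varrho_t,\qquad g_t=(g_t^s,g_t^u)=(\bar c_t-c_0)/\bar\varepsilon_t^\gamma,$$
except that $g_1$ is half of this last expression. Start with $\bar\varepsilon_1$ small, $\varphi_1=0$, $g_1^s=0$, and $m=m_{\rm in}(X^1)$. The remaining coordinates $v_1=(g_1^u,h_1)$ range over the product $\mathcal B$ of the two closed unit balls.

As long as $v_t=(g_t^u,h_t)$ has stayed in $\mathcal B$, we claim the following.

(a) $\|\tilde m_{t+1}\|\le C_1\varrho_{t+1}$, with $C_1$ independent of $L$, and $\|g_{t+1}^s\|\le1$.

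(b) If either component of $v_t$ has norm 1, its real inner product with the same component of $v_{t+1}$ exceeds 1.

Throughout, $\bar\varepsilon_1$ is taken small depending on $L$. Then $\varrho_t\le\varepsilon_t$ and $\varrho_{t+1}\ge\varrho_t/3$, and the $O(\varepsilon^\infty)$ terms are $o(\varepsilon_t^2\varrho_t)$.

At $t=1$, the deviation $\tilde m_1$ is bounded, so (10) gives $\|\tilde m_2\|=O(\varepsilon_1)=O(\varrho_2)$. This fixes $C_1\ge3(C+1)$. Also $g_2=2g_1+o(1)$ and $h_2=2h_1+o(1)$. Both claims follow.

For $t\ge2$, Eq. (10) gives $\|\tilde m_{t+1}\|\le(C+1)\varrho_t\le C_1\varrho_{t+1}$. Eq. (11) shows that $\bar\varepsilon_t$ decreases and that
$$g_{t+1}=g_t+\bar\varepsilon_t^2\big(\mathcal Kg_t+O(\varepsilon_t^\gamma+\varepsilon_t^{1-\gamma})\big).$$
This proves the claims about $g^s$ and $g^u$.

Eq. (11) also gives $\varrho_{t+1}\le(1-La_0\varepsilon_t^2/2)\varrho_t$. Since $i\Lambda h$ is orthogonal to $h$, Eq. (10) shows that, when $\|h_t\|=1$,
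$$\operatorname{Re}\langle h_{t+1},h_t\rangle\ge\frac{1-C(2+C_1)\varepsilon_t^2}{1-La_0\varepsilon_t^2/2}>1$$
for large $L$. This completes the induction.

Suppose that every choice of $v_1$ eventually leaves $\mathcal B$. Join consecutive $v_t$ by line segments. By convexity and (b), this path lies outside $\mathcal B$ immediately after it first meets $\partial\mathcal B$. The first meeting point is therefore continuous in $v_1$, and it equals $v_1$ on $\partial\mathcal B$. This is a retraction of a ball onto its boundary, which is impossible.

So some run stays in $\mathcal B$ forever. On it, (11) gives $\bar\varepsilon_t\to0$, hence $c_t\to c_0$ and $f_t\to0$, and then $\bar\varepsilon_t^{-2}\sim2a_0t$. ∎

### C.4 Reaching the Run from the Standard Initialization

Let $C=1+\max_{i,j}|A_{ij}|$. Apply Lemma C.2 with
$$m_{\rm in}(R,Q)=(\mathbf 1,q),\qquad q=C\mathbf 1-A^\top x,\qquad x=\frac{R+\lambda\mathbf 1}{\|R+\lambda\mathbf 1\|_1}.$$
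Note that $q\ge\mathbf 1$. Choose the starting point $(R,Q)$ so large that $U=R-\mathbf 1$ and $W=Q-q$ have all entries above $2C$. We extend $A$ to a matrix $\tilde A$ in which two iterations lead exactly to this state.

**First extension.** Add $j$ identical rows and $j$ identical columns. Put $\nu=j^{-2/3}$, $\tilde U=(U,\nu\mathbf 1_j)$, and $\tilde W=(W,\nu\mathbf 1_j)$. Let $\tilde x$ and $\tilde y$ be the strategies proportional to $\tilde U$ and $\tilde W$, and let $\beta=1-C-\langle\tilde y,\tilde W\rangle$.

On the core rows, let each new column equal
$$C\mathbf 1+(C\|W\|_1\mathbf 1-AW)/(j\nu)\ge C\mathbf 1.$$
Then $\tilde A\tilde y=C\mathbf 1$ on those rows. Define the new rows by $-\tilde A^\top\tilde x=\tilde W+\beta\mathbf 1$. This gives $\tilde x^\top\tilde A\tilde y=C-1$.

As $j\to\infty$, we have $j\nu\to\infty$ and $j\nu^2\to0$. So $\langle\tilde x,\tilde U\rangle$ and $\langle\tilde y,\tilde W\rangle$ tend to zero, and the new rows tend to $(C-1)\mathbf 1-W<-C\mathbf 1$ on the core columns. Fix $j$ large.

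**Second extension.** Let $\beta'=\beta+\langle\tilde x,\tilde U\rangle$, which is close to $1-C$. Add identical columns so that the average of all columns is $\tilde U-\beta'\mathbf 1$. With enough copies, they are close to this average, so their core entries exceed $C$.

Finally, add one row. It equals $-C$ except on these last columns, where its common entry is chosen to make the average of all entries of $\tilde A$ equal to $-\beta'$.

Since $U,W\in\mathbb V$, the core duplicates remain duplicates. Thus $\tilde A$ has at most six distinct rows and six distinct columns.

**Iteration 1.** The maximizer's instantaneous regret is $(\tilde U,-\|\tilde U\|_1)$, so $x^2=\tilde x$. The minimizer's expected utility is $-\langle\tilde x,\tilde U-\beta'\mathbf 1\rangle=\beta$. Its instantaneous regret therefore equals $\tilde W$ on the earlier columns. It is negative on the last columns, because its entries sum to zero. So $y^2=\tilde y$.

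**Iteration 2.** The instantaneous regrets on the core actions are $\mathbf 1$ and $q$. By orthogonality to the current strategies, those on the actions of the first extension are $-\|U\|_1/(j\nu)$ and $-\langle W,q\rangle/(j\nu)$. Both are below $-\nu$, so these accumulated regrets become zero. The other added actions have negative instantaneous regret.

The state is now the one given by Lemma C.2. Against core strategies, every added action is worse than every core action, so no added action is played again.

### C.5 Regret and Exploitability

The core coordinates are never truncated, so they equal the true regrets. By Lemma C.2, they are $\Theta(\sqrt T)$. This proves part 1.

For part 2, the first two iterations affect $\epsilon_T$ by $O(1/T)$, so we may average over $t\ge3$. Let $(\bar x,\bar y)$ be this average, and let $x'$ be uniform on the first three rows. Then
$$\bar x^\top Ay^*=0,\qquad x'^\top A\bar y=\frac{\sqrt{k/3}-b_x}{\sqrt n}\,\langle e_3,A\bar y\rangle,$$
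and the coefficient is positive by the choice of $k$.

We have $\langle e_3,Ay^t\rangle=\xi_3^{t+1}-\xi_3^t$, and $\xi_3^t/(c_*\sqrt t)\in(3.8,4.2)$ for large $t$. Summation by parts gives
$$\sum_{t=3}^Tt^p(\xi_3^{t+1}-\xi_3^t)\ge\Big(3.8-4.2\,\frac p{p+1/2}-o(1)\Big)c_*T^{p+1/2}.$$
For $p\le2$, the bracket is at least $0.44-o(1)$. Hence $\epsilon_T=\Omega(1/\sqrt T)$. After rescaling $\tilde A$ into $[-1,1]$, Theorem 4.1 gives the matching upper bound.

For part 3, the planar component $\eta$ never vanishes on the orbit, so $\|Ay^t\|$ is eventually bounded below. Since $\langle x^*,Ay^t\rangle=0$ and $x^*$ is fully mixed, the largest entry of $Ay^t$ is bounded below by a positive constant. Together with $Ay^*=0$, this proves part 3. ∎

## D Limitations

The results are theoretical, and we report no experiments. Theorem 4.3 is an existence result in exact arithmetic. It gives no explicit number of copies, and it does not show that the slow run survives perturbation of the payoffs. Theorem 4.2 has a game-dependent constant and covers only matrix games, so it does not give a fast rate for IIGs with few actions per infoset. All results concern a fixed $\alpha>1$ and do not cover the learned asymmetry of APCFR⁺.
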